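# Near-convexity of chance constraints with skewed log-concave coefficients and dependent rows

Claude

*Autonomous unpublished manuscript*

## Abstract

An individual linear chance constraint with risk level $\epsilon<1/2$ is convex if its coefficient vector is log-concave and symmetric. Without symmetry, convexity can fail at every such level. We prove that this failure is of second order. For every log-concave law, and more generally every $(-1)$-concave law, the feasible set is star-shaped about each decision of risk at most $\epsilon-\epsilon^2$. With a convex cost, every local minimizer is therefore at least as good as the global optimum at level $\epsilon-\epsilon^2$. Both this level and the concavity index $-1$ are best possible. For log-concave laws, a polynomial-time sampling algorithm nearly attains the same guarantee.

We also treat joint linear constraints with constant positive right-hand sides, assuming that every closed half-space through the origin has probability at least $d>0$. For independent rows and for mixtures of the Hoeffding–Fréchet bounds, the loss in risk is $O(\epsilon^2/d)$ for any number of rows. For $K$ jointly $(-1)$-concave rows with otherwise arbitrary dependence, the loss is $O_{K,d}(\epsilon^{1+1/K})$, and for $K\ge2$ it can be of order $\epsilon^{1+1/(K-1)}$.

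**Keywords:** chance constraints, skewed distributions, log-concavity, value-at-risk, global optimality, dependent rows.

## 1 Introduction

We study the chance constrained program

$$
\text{(JP)}\qquad \min_{x\in X}\ g_0(x)\quad\text{s.t.}\quad \mathbb P\Big(\sum_{i=1}^{I_k}c_i^kg_i^k(x)\le\beta_k,\ k=1,\dots,K\Big)\ge1-\epsilon .
$$

Throughout, the set $X\subset\mathbb R^n$ and the cost $g_0$ are convex, the rows $c^k\in\mathbb R^{I_k}$ are random, and $0<\epsilon<1/2$. We write

$$
G_k(x,c^k)=\langle c^k,g^k(x)\rangle-\beta_k,\qquad R(x)=\mathbb P\big(\max_kG_k(x,c^k)>0\big),
$$

and call $R(x)$ the risk of $x$. The feasible set is $\mathcal F(\epsilon)=\{x\in X:R(x)\le\epsilon\}$, and $\operatorname{val}(\epsilon)$ is the infimum of $g_0$ over it.

If only the right-hand sides of a linear system are random, log-concavity makes the feasible set convex [20]. Random coefficients are harder. For one linear row, convexity was proved for Gaussian vectors by Kataoka [11] and for symmetric log-concave vectors by Lagoa, Li and Sznaier [12]. The geometric fact behind the latter result is a theorem of Meyer and Reisner [16] on floating bodies, which Bobkov [3] extended to symmetric measures with heavy tails. Symmetry cannot be dropped, because the floating body theorem already fails for a triangle [17].

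A second line of work proves convexity when the confidence level exceeds a threshold. It covers independent Gaussian rows [9], elliptical laws [21], constraints with generalized concavity properties [13], and certain skewed normal mixtures [22, 23]. No such threshold exists for the whole log-concave class, since the triangle gives a nonconvex constraint at every risk level.

Liu, Peng and Lisser [14] single out skewness and dependence between rows as two features that this theory handles poorly. They replace a generalized hyperbolic law by a finite Gaussian mixture. They prove convexity of the resulting problem under sign conditions, when $\epsilon$ is small compared with the least mixture weight, and use a local method otherwise. Local methods are common for chance constraints [10, 19], but their usual analysis does not compare the point found with the global optimum.

Convex approximations do allow such a comparison. For one log-concave row, the conditional value-at-risk (CVaR) approximation [18] lies between $\mathcal F(\epsilon/e)$ and $\mathcal F(\epsilon)$. This follows from Grünbaum's inequality [8, 15] applied to the tail. To our knowledge, the factor $e$ is the best general guarantee available without symmetry.

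Our main result replaces $\epsilon/e$ by $\epsilon-\epsilon^2$, and it applies to every local minimizer of the original problem. In terms of $\operatorname{VaR}_\epsilon(A)=\min\{t:\mathbb P(A>t)\le\epsilon\}$, it states that

$$
\operatorname{VaR}_\epsilon(A+B)\le\operatorname{VaR}_\epsilon(A)+\operatorname{VaR}_{\epsilon-\epsilon^2}(B) \tag{1}
$$

for every log-concave, or $(-1)$-concave, pair $(A,B)$. The level $\epsilon-\epsilon^2$ cannot be raised. Table 1 compares the two guarantees.

**Table 1.** Risk level $\epsilon'$ for which a cost of at most $\operatorname{val}(\epsilon')$ is guaranteed, for one linear log-concave row.

| $\epsilon$ | CVaR approximation | Any local minimizer (Section 2) |
|---|---|---|
| 0.1 | 0.0368 | 0.09 |
| 0.05 | 0.0184 | 0.0475 |
| 0.01 | 0.00368 | 0.0099 |

The proof uses the convex body that Ball [2] and Bobkov [3] attach to a density. In the plane, this body records both the probabilities of half-planes and their derivatives under rotation. This reduces (1) to an inequality about the midpoint of a chord.

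Section 2 proves (1), its consequences and its sharpness. Section 3 gives the algorithm. Section 4 treats joint constraints under the additional assumptions stated there.

## 2 Individual chance constraints under skewed distributions

In this section and the next, $K=1$ and we drop the row index.

**Definition 2.1.** Let $\kappa<0$. A law $\mu$ is *$\kappa$-concave* if

$$
\mu\big((1-s)A+sB\big)\ge\big((1-s)\mu(A)^\kappa+s\mu(B)^\kappa\big)^{1/\kappa}
$$

for all compact sets $A,B$ of positive measure and all $s\in[0,1]$. A random vector is $\kappa$-concave if its law is.

We use two classical facts.

- **(B1)** (Borell [4].) A law is $(-1)$-concave if and only if it is a point mass or has a density $V^{-(m+1)}$ on the $m$-dimensional affine hull of its support, with $V$ convex and valued in $(0,\infty]$.
- **(B2)** (Borell [4], Brascamp and Lieb [5].) If $W:\mathbb R^m\times\mathbb R\to(0,\infty]$ is convex and $\alpha>1$, then $v\mapsto\big(\int W(v,u)^{-\alpha}du\big)^{-1/(\alpha-1)}$ is convex.

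The $(-1)$-concave class is closed under affine maps and under conditioning on convex sets of positive probability. In particular, an affine function of a $(-1)$-concave vector is either constant or has no atoms. The class contains all log-concave laws. It also contains the Student laws, and the skew-$t$ laws of [1], with at least one degree of freedom.

**Assumption 2.1.**

a) For each $i$, either $g_i$ is affine, or $g_i$ is convex and $c_i\ge0$ almost surely.

b) Every affine image of $c$ in $\mathbb R^2$ is $(-1)$-concave.

Part a) covers linear programs, and also geometric programs with nonnegative coefficients in logarithmic variables. Constant coordinates of $c$ are allowed, so the right-hand side may depend on $x$.

Part b) holds for every $(-1)$-concave vector. It also holds for generalized hyperbolic vectors of index $\lambda\ge2$, in any dimension and with any skewness. Indeed, the mixing variable and a standardized bivariate marginal have a joint density proportional to $w^{\lambda-2}\exp\big(-(\chi+|y-w\gamma|^2)/(2w)-\psi w/2\big)$, which is log-concave.

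**Definition 2.2.** Let $0<\epsilon'\le\epsilon$. The constraint $R\le\epsilon$ is *$\epsilon'$-convex* if $\mathcal F(\epsilon)$ contains every segment joining a point of $\mathcal F(\epsilon)$ to a point of $\mathcal F(\epsilon')$.

For $\epsilon'=\epsilon$ this is ordinary convexity.

**Theorem 2.1.** *Let $0<\epsilon<1/2$.*

*a) If $(T,Y)$ is a $(-1)$-concave pair with $\mathbb P(T>0)\le\epsilon$ and $\mathbb P(Y>0)\le\epsilon(1-\epsilon)$, then $\mathbb P(T+Y>0)\le\epsilon$. Equivalently, (1) holds.*

*b) Under Assumption 2.1, the individual chance constraint is $\epsilon(1-\epsilon)$-convex.*

The proof is in Section 2.2. The next proposition gives the consequences for optimization. It holds for any function $R$, so it also applies in Section 4.

**Proposition 2.1.** *Suppose that the constraint $R\le\epsilon$ is $\epsilon'$-convex.*

*a) The convex hull of $\mathcal F(\epsilon')$ is contained in $\mathcal F(\epsilon)$.*

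*b) If $\bar x$ is a local minimizer, or a KKT point at which $R$ is differentiable, then*
$$\operatorname{val}(\epsilon)\le g_0(\bar x)\le\operatorname{val}(\epsilon').$$

*Proof.* Part a) follows by induction on the number of points in a convex combination.

For b), take $x\in\mathcal F(\epsilon')$. The segment from $\bar x$ to $x$ is feasible. If $\bar x$ is a local minimizer, then $g_0(\bar x)\le(1-s)g_0(\bar x)+sg_0(x)$ for small $s>0$, so $g_0(\bar x)\le g_0(x)$.

At a KKT point there are a subgradient $u$ of $g_0$ and a multiplier $\lambda\ge0$ such that $\lambda(R(\bar x)-\epsilon)=0$ and $\langle u+\lambda\nabla R(\bar x),x-\bar x\rangle\ge0$. If $\lambda>0$, feasibility of the segment gives $\langle\nabla R(\bar x),x-\bar x\rangle\le0$. Whether or not $\lambda$ vanishes, we get $g_0(x)-g_0(\bar x)\ge\langle u,x-\bar x\rangle\ge0$. □

### 2.1 Preliminary lemmas

We write $|B|$ for volume. A cone is a Borel set invariant under positive scalings. The first lemma replaces a $(-1)$-concave law by a uniform law without changing the probabilities of cones. It is known [2, 3], and the short proof by perspective functions follows [6].

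**Lemma 2.1.**

*a) Let $\xi$ have density $V^{-(m+1)}$ on $\mathbb R^m$, with $V$ convex. There is a bounded convex set $B\subset\mathbb R^{m+1}$ of positive volume such that $\mathbb P((1,\xi)\in C)=|B\cap C|/|B|$ for every cone $C$.*

*b) Let $\xi$ have density $f=V^{-3}$ on $\mathbb R^2$, with $V$ convex. For $v\ne0$ put*

$$
Q(v)=\int_0^\infty\rho f(\rho v)\,d\rho,\qquad N(v)=(2Q(v))^{-1/2},
$$

*and let $N(0)=0$. Then $N$ is convex and positively homogeneous. The set $B=\{N\le1\}$ is bounded, and $\mathbb P(\xi\in C)=|B\cap C|$ for every cone $C$.*

*Proof.* The function $W(v,u)=uV(v/u)$ is convex on $\{u>0\}$.

For a), let $B=\{(u,v):u>0,\ W(v,u)\le1\}$. The substitution $v=uz$ gives

$$
|B\cap C|=\int_{\{z:(1,z)\in C\}}\int_0^{1/V(z)}u^m\,du\,dz=\frac{\mathbb P((1,\xi)\in C)}{m+1}.
$$

For b), the substitution $\rho=1/u$ gives $Q(v)=\int_0^\infty W(v,u)^{-3}du$. By (B2) and homogeneity, $N$ is subadditive, hence convex. In polar coordinates, both $|B\cap C|$ and $\mathbb P(\xi\in C)$ equal the integral of $Q$ over the unit vectors of $C$.

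In both cases $B$ is convex with finite positive volume, so it is bounded. □

The second lemma is the geometric core of the paper.

**Lemma 2.2.** *Suppose that a chord divides a planar convex body $B$ of area 1 into parts of areas $p$ and $1-p$, where $0<p<1$. Then every half-plane whose boundary contains the midpoint of the chord meets $B$ in area at least $p(1-p)$.*

*Proof.* The claim is clear if the boundary line contains the chord. Otherwise, choose area-preserving affine coordinates $(t,y)$ in which the chord is $\{0\}\times[-1,1]$ and the half-plane is $\{y>0\}$. The origin is interior to $B$, so $B\cap\{y=0\}=[-v_-,v_+]\times\{0\}$ with $v_\pm>0$. A supporting line at $(0,-1)$ cannot be vertical. Hence $B\subset\{y\ge-1+\sigma t\}$ for some $\sigma\in\mathbb R$.

Let $\Delta_\pm\subset B$ be the triangle with vertices $(0,0)$, $(0,1)$ and $(\pm v_\pm,0)$. Its area is $v_\pm/2$. Define

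$$
w_\pm=|B\cap\{\pm t>0,\ y<0\}|+\frac{v_\pm}2,\qquad e_\pm=|B\cap\{\pm t>0,\ y>0\}|-\frac{v_\pm}2\ge0 .
$$

Take $(t,y)\in B$ with $t>0$ and $y<0$. The segment joining it to $(0,1)$ crosses the horizontal axis at $t/(1-y)\le v_+$. Thus all these points, together with $\Delta_+$, lie in

$$
\{t\ge0,\ -1+\sigma t\le y\le1-t/v_+\}.
$$

If $1/v_++\sigma>0$, this set has area $2/(1/v_++\sigma)$. So in every case $2/w_+\ge1/v_++\sigma$. By reflection, $2/w_-\ge1/v_--\sigma$. Adding these inequalities gives

$$
\frac1{w_+}+\frac1{w_-}\ge\frac12\Big(\frac1{v_+}+\frac1{v_-}\Big)\ge\frac2{v_++v_-}.
$$

Let $h(a,b)=ab/(a+b)$. The last display says that $(v_++v_-)/2\ge h(w_+,w_-)$. Both partial derivatives of $h$ are at most 1, so

$$
|B\cap\{y>0\}|=\frac{v_++v_-}2+e_++e_-\ge h(w_++e_+,\,w_-+e_-)=h(p,1-p)=p(1-p).\qquad\square
$$

**Lemma 2.3.** *Let $(T,Y)$ have density $f=V^{-3}$ on $\mathbb R^2$, with $V$ convex, and let $p=\mathbb P(T>0)\in(0,1)$. Put $Q_\pm=\int_0^\infty yf(0,\pm y)\,dy$. Then:*

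*a) The right derivative of $s\mapsto\mathbb P(T+sY>0)$ at $s=0$ is $Q_+-Q_-$.*

*b) We have*
$$\mathbb P(Y>0)\ge p(1-p)\min\Big\{1,\frac{2Q_+}{Q_++Q_-}\Big\}.$$

*Proof.* Take $Q$, $N$ and $B$ from Lemma 2.1 b), so that $Q_\pm=Q(0,\pm1)$. Since $0<p<1$, the axis $\{t=0\}$ meets the interior of $B$.

a) We first check that $Q$ is continuous at $(0,\pm1)$. This is clear if the origin is interior to $B$. Otherwise, one of the two directions is interior to the domain of the convex function $N$. The other points strictly outside a supporting half-plane of $B$ at the origin, so $Q$ vanishes near it.

The substitution $(t,y)=\pm\rho(-\tau,1)$ has Jacobian $\rho$. It gives

$$
\mathbb P(T+sY>0)-p=\int_0^s\big(Q(-\tau,1)-Q(\tau,-1)\big)\,d\tau ,
$$

and a) follows.

b) The closure $\bar B$ meets the axis in $\{0\}\times[-\rho_-,\rho_+]$, where $\rho_\pm=\sqrt{2Q_\pm}$ and $\rho_++\rho_->0$. The midpoint of this chord has height $y_0=(\rho_+-\rho_-)/2$. By Lemma 2.2,

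$$
|\bar B\cap\{y\ge y_0\}|\ge p(1-p).
$$

If $y_0\ge0$, we are done. If $y_0<0$, apply the homothety with centre $(0,\rho_+)$ and ratio $\lambda=2\rho_+/(\rho_++\rho_-)<1$. It maps $\bar B\cap\{y\ge y_0\}$ into $\bar B\cap\{y\ge0\}$, and it multiplies areas by $\lambda^2\ge2\rho_+^2/(\rho_+^2+\rho_-^2)$. □

**Remark 2.1.** The condition $Q_+\ge Q_-$ means that $\mathbb E[Y\mid T=0]\ge0$. Lemma 2.3 is thus an analogue of Grünbaum's inequality for the centroid of a section. If a hyperplane splits a log-concave density into masses $p$ and $1-p$, then every half-space containing the centroid of that section has mass at least $p(1-p)$.

### 2.2 Proof of Theorem 2.1

a) Suppose first that $T$ and $Y$ are affine functions of one scalar variable. On the real line, the sets where $T$, $Y$ and $T+Y$ are positive are open intervals, and the third lies in the union of the first two. The first two are half-lines or empty. They do not cover the line, since their probabilities add up to less than 1. So they are nested or disjoint. By connectedness the third interval lies in one of them, which proves the claim.

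Otherwise $(T,Y)$ has a planar density, and $\varphi(s)=\mathbb P(T+sY>0)$ is continuous. Assume that $\varphi(1)>\epsilon$, and choose $p$ with $\epsilon<p<\min\{\varphi(1),1/2\}$. Let $s_0$ be the largest $s\in[0,1]$ with $\varphi(s)\le p$. Then $\varphi(s_0)=p$, and $\varphi>p$ on $(s_0,1]$.

Apply Lemma 2.3 to the pair $(T+s_0Y,Y)$. Part a) gives $Q_+\ge Q_-$. Part b) then gives

$$
\mathbb P(Y>0)\ge p(1-p)>\epsilon(1-\epsilon),
$$

a contradiction.

b) Let $x_0\in\mathcal F(\epsilon)$, $x_1\in\mathcal F(\epsilon(1-\epsilon))$ and $x_s=(1-s)x_0+sx_1$. By Assumption 2.1 a),

$$
G(x_s,c)\le(1-s)G(x_0,c)+sG(x_1,c)\quad\text{almost surely.}
$$

Apply part a) to $T=(1-s)G(x_0,c)$ and $Y=sG(x_1,c)$. □

### 2.3 Case study: tightness of the bounds

**Proposition 2.2.**

*a) Let $0<\epsilon<1/2$ and $\epsilon(1-\epsilon)<\epsilon'\le\epsilon$. There is a linear instance with log-concave coefficients and a local minimizer $\bar x$ such that $g_0(\bar x)>\operatorname{val}(\epsilon')$.*

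*b) For every $0<\epsilon'<1/e$, there is a linear instance with log-concave coefficients in which the convex hull of $\mathcal F(\epsilon')$ contains a point of risk greater than $\epsilon'+\epsilon'^2/2$.*

*c) For $\kappa$-concave laws with any fixed $\kappa<-1$, Theorem 2.1 fails even if $\epsilon(1-\epsilon)$ is replaced by any level of the form $(1-o(1))\epsilon$ as $\epsilon\to0$.*

*Proof.* a) Let $(b_1,b_2,b_3)$ be uniform on the triangle $\{b\ge0,\ b_1+b_2+b_3=1\}$. Take $u_1,u_2,u_3\in(0,1)$ with sum 2. For $\{i,j,k\}=\{1,2,3\}$ put

$$
F_k=(1-u_k)\Big(1-\frac{b_i}{u_i}-\frac{b_j}{u_j}\Big).
$$

Then $\mathbb P(F_k>0)=u_iu_j$ and $F_1+F_2+F_3=0$. Choose $u_2=u$ close to 1, $u_3=\epsilon/u$ and $u_1=2-u-\epsilon/u$. We obtain

$$
\mathbb P(F_1>0)=\epsilon,\qquad\mathbb P(F_1+F_2>0)=1-u_1u_2=\epsilon+(1-u)^2 .
$$

Moreover, $\mathbb P(F_2>0)=u_1u_3\to\epsilon(1-\epsilon)$ as $u\uparrow1$. Fix $u$ so that $u_1u_3\le\epsilon'$.

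Now minimize $-x$ over $[0,1]$ subject to $\mathbb P((1-x)F_1+xF_2>0)\le\epsilon$. The feasible set is closed, contains 0 and does not contain $1/2$. Its largest point below $1/2$ is a local minimizer, and it is worse than $1\in\mathcal F(\epsilon')$.

b) Write $\epsilon'=ae^{-a}$ with $0<a<1$. Let $E_0,E_1,\dots,E_n$ be independent standard exponential variables, and put

$$
c_i=a-E_0+\frac a{1-a}(E_i-1),\qquad i=1,\dots,n .
$$

Conditioning on $E_0$ gives $\mathbb P(c_i>0)=ae^{-a}$. So for the constraint $\langle c,x\rangle\le0$, each coordinate vector has risk $\epsilon'$. As $n\to\infty$, the risk of their average tends to $\mathbb P(E_0<a)=1-e^{-a}$. Finally,

$$
1-e^{-a}-\epsilon'=e^{-a}(e^a-1-a)>\epsilon'^2/2 .
$$

c) Put $\alpha=-1/\kappa\in(0,1)$. By Borell's characterization [4], the density $\alpha(\alpha+1)(1+c_1+c_2)^{-2-\alpha}$ on $\mathbb R_+^2$ defines a $\kappa$-concave law. We have $\mathbb P(c_i>t)=(1+t)^{-\alpha}$, and

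$$
\frac{\mathbb P(c_1+c_2>2t)}{\mathbb P(c_1>t)}\longrightarrow\frac{1+\alpha}{2^\alpha}>1\qquad(t\to\infty).
$$

So adding $c_1-t$ and $c_2-t$ raises the risk by a factor bounded away from 1. □

## 3 Solution method under log-concave distributions

Remark 2.1 suggests a cut at an infeasible point $x$. We average the samples of $c$ for which $G(x,c)$ is near its $(1-\epsilon)$-quantile, and impose the deterministic constraint at this average.

We assume that $X$ has a separation oracle and lies in a known ball of radius $\varrho$. We also assume that values and subgradients of the $g_i$ are available on $X$. The law of $c$ is accessed only through independent samples. Fix $0<\delta<1/6$ and $0<\zeta<\varrho$, and set

$$
L=\lceil2n(n+1)\log(\varrho/\zeta)\rceil+1,\qquad S=\Big\lceil\frac{C_0\,IL}{\epsilon\delta^3}\Big\rceil,
$$

where $I$ is the dimension of $c$ and $C_0$ is a sufficiently large absolute constant.

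**Algorithm 3.1.** Run $L$ iterations of the central-cut ellipsoid method [7], starting from the given ball. At the current centre $x$:

1. If $x\notin X$, cut with the separation oracle.
2. Otherwise draw $S$ samples of $G(x,c)$. Let $t_1$ be the $\lceil(1-\delta)\epsilon S\rceil$-th largest, and let $t_2$ be the $\lceil(1-4\delta)\epsilon S\rceil$-th largest.
3. If $t_1\le0$, accept $x$ and cut with a subgradient of $g_0$.
4. If $t_1>0$, draw $S$ new samples of $c$. Let $\hat z$ be the mean of those with $t_1\le G(x,c)\le t_2$. Cut with a subgradient of $G(\cdot,\hat z)$.

Stop early if a cut vector is zero or if step 4 retains no sample. Return the cheapest accepted point $\hat x$, if there is one.

The numbers of samples, oracle calls and arithmetic operations are polynomial in $n$, $I$, $1/\epsilon$, $1/\delta$ and $\log(\varrho/\zeta)$.

**Theorem 3.1.** *Let $c$ be log-concave, let Assumption 2.1 a) hold, and put $\epsilon'=(1-6\delta)\epsilon(1-\epsilon)$. Suppose that $\mathcal F(\epsilon')$ contains a ball of radius $\zeta$. With probability at least $0.9$, Algorithm 3.1 returns a point $\hat x\in\mathcal F(\epsilon)$ such that $g_0(\hat x)\le\sup_Ug_0$ for every ball $U\subset\mathcal F(\epsilon')$ of radius $\zeta$.*

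*Proof.* We use two facts about a nonconstant log-concave variable $Y$ [15]. Its density is at most $1/\operatorname{sd}(Y)$, and $\mathbb P(Y\ge\mathbb EY)\ge1/e$. The first fact implies $\operatorname{sd}(Y)\le4\,\mathbb E|Y|$.

*Sampling errors.* Fix an iteration, condition on the past, and write $T=G(x,c)$. Suppose first that $T$ is not constant. Then $\mathbb P(T>t_1)$ and $\mathbb P(T>t_2)$ are uniform order statistics with variance $O(\epsilon/S)$. By Chebyshev's inequality, except with probability $1/(30L)$,

$$
(1-2\delta)\epsilon\le\mathbb P(T>t_1)\le\epsilon,\qquad(1-5\delta)\epsilon\le\mathbb P(T>t_2)\le(1-3\delta)\epsilon. \tag{2}
$$

In particular, a point accepted in step 3 is feasible.

In step 4, the slab $\{t_1\le T\le t_2\}$ has probability at least $\delta\epsilon$. Except with probability $1/(30L)$, it receives $S'\ge S\delta\epsilon/2$ samples. Let $\nu$ be the conditional law of $c$ on the slab, which is log-concave. In coordinates where $\nu$ has identity covariance on the affine hull of its support, the mean squared error of $\hat z$ is at most $I/S'$. By Markov's inequality, except with probability $1/(30L)$, every affine function $Y$ satisfies

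$$
|Y(\hat z)-\mathbb E_\nu Y|\le\frac\delta4\operatorname{sd}_\nu(Y)\le\delta\,\mathbb E_\nu|Y|. \tag{3}
$$

*Validity of the cut.* We claim that $Y(\hat z)>0$ implies $\mathbb P(Y(c)>0)>\epsilon'$ for every affine $Y$. If $Y$ is an affine function of $T$, this follows directly from (2).

Otherwise $(T,Y)$ has a planar density $f$. By (3), $\mathbb E_\nu(Y+\delta|Y|)>0$. Hence $\int(y+\delta|y|)f(t,y)\,dy>0$ for some $t\in[t_1,t_2]$. For the pair $(T-t,Y)$, this says that $2Q_+/(Q_++Q_-)>1-\delta$. Lemma 2.3 b) and (2) give

$$
\mathbb P(Y>0)>(1-\delta)(1-5\delta)\epsilon(1-\epsilon)\ge\epsilon'.
$$

If $T$ is constant, then step 3 decides feasibility exactly and $\nu$ is the law of $c$. In this case the first inequality in (3) gives $\mathbb P(Y>0)\ge1/e-\delta/4>\epsilon'$, so the claim still holds.

The function $G(\cdot,\hat z)$ is convex, and $G(x,\hat z)\ge t_1>0$. So every $x'\in X$ removed in step 4 has $G(x',\hat z)>0$. By the claim, $x'\notin\mathcal F(\epsilon')$.

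*Conclusion.* With probability at least $0.9$, none of the exceptional events occurs in any iteration. Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2(n+1))}$. So some point $x'\in U$ is removed within $L$ iterations. This can only happen in step 3, at an accepted point $x$ with $g_0(x)\le g_0(x')$.

It remains to consider an early stop. A zero cut vector in step 3 means that the accepted point minimizes $g_0$ on $X$. A zero cut vector in step 4 would make $\mathcal F(\epsilon')$ empty, which is excluded. □

## 4 Dependence between different rows

A joint constraint can trade risk between its rows. We therefore need approximate convexity of the risk functions themselves, and this requires a stronger assumption.

We say that a random vector $\xi$ has *depth at least $d$* if $\mathbb P(\langle w,\xi\rangle\ge0)\ge d$ for every $w$. A centred log-concave vector has depth at least $1/e$. Every vector whose density is positive near the origin has positive depth.

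**Assumption 4.1.** The maps $g^k$ are affine and the $\beta_k$ are positive constants. Each row $c^k$ is $(-1)$-concave and has depth at least $d>0$.

As before, we write $x_s=(1-s)x_0+sx_1$ for $s\in[0,1]$.

### 4.1 A preliminary lemma

**Lemma 4.1.** *Let $(T,Y)$ be $(-1)$-concave, with $Y\ge T$ almost surely or $Y\le T$ almost surely. Put $\pi_s=\mathbb P((1-s)T+sY>0)$. If $\pi_0,\pi_1\le\eta<1$, then*

$$
\pi_s\le(1-s)\pi_0+s\pi_1+\frac\eta{1-\eta}\,s(1-s)(\pi_0+\pi_1). \tag{4}
$$

*Proof.* By symmetry we may assume that $D=Y-T\ge0$. The case $D\equiv0$ is trivial. Otherwise $D>0$ almost surely, and $1-\pi_s=\mathbb P(T/D\le-s)$.

We show that $T/D$ is $(-1)$-concave. If $(T,D)$ has a planar density, then by Lemma 2.1 b) the density of $T/D$ at $\tau$ is $Q(\tau,1)=\frac12N(\tau,1)^{-2}$, with $N$ convex. If $(T,D)$ lies on a line through the origin, then $T/D$ is constant. In the remaining case, $(T,D)$ is an invertible linear image of $(1,Z)$, where $Z$ is a $(-1)$-concave variable with a density. Lemma 2.1 a) reduces this case to the first.

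Definition 2.1, applied to half-lines, now gives

$$
1-\pi_s\ge\Big(\frac{1-s}{1-\pi_0}+\frac s{1-\pi_1}\Big)^{-1}=1-(1-s)\pi_0-s\pi_1-\frac{s(1-s)(\pi_0-\pi_1)^2}{1-s\pi_0-(1-s)\pi_1}.
$$

The last denominator is at least $1-\eta$, and $(\pi_0-\pi_1)^2\le\eta(\pi_0+\pi_1)$. □

For $\eta<1/2$, we will use (4) in a second form. Bounding $s(1-s)$ by $s$ and rearranging gives

$$
\pi_s\le(1-s')\,\pi_0+s'\,\frac{\pi_1}{1-2\eta},\qquad s'=s\,\frac{1-2\eta}{1-\eta}\in[0,1]. \tag{5}
$$

### 4.2 Independent rows, Hoeffding–Fréchet bounds and mixture dependence

Let $r_k(x)=\mathbb P(G_k(x,c^k)>0)$ and $r=(r_1,\dots,r_K)$. For mutually independent rows, $R=1-\prod_k(1-r_k)$. The Hoeffding–Fréchet bounds and the mixture reformulation of [14, Section 4] replace the joint risk by $R=\Psi(r)$, where $\Psi(r)$ is one of

$$
\sum_kr_k,\qquad\max_kr_k,\qquad\lambda_0\max_kr_k+\sum_J\lambda_J\Big(\max_{k\in J}r_k+\max_{k\notin J}r_k\Big). \tag{6}
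$$

Here $J$ runs over nonempty proper subsets of the rows, and the weights are nonnegative with sum 1.

**Theorem 4.1.** *Let Assumption 4.1 hold, let $\epsilon<d/3$, and let $K$ be arbitrary.*

*a) For each function $\Psi$ in (6), the constraint $\Psi(r(x))\le\epsilon$ is $(\epsilon-2\epsilon^2/d)$-convex.*

*b) For mutually independent rows, the joint chance constraint is $(\epsilon-3\epsilon^2/d)$-convex.*

*Proof.* In all these cases the constraint reads $r(x)\in\mathcal R$, where $\mathcal R\subset[0,\epsilon]^K$ is convex and is closed under decreasing coordinates within $\mathbb R_+^K$. Put $\eta=\epsilon/d$. We first show that

$$
r(x_0)\in\mathcal R,\quad r(x_1)\in(1-2\eta)\mathcal R\quad\Longrightarrow\quad r(x_s)\in\mathcal R. \tag{7}
$$

Fix $k$. The difference $D_k=G_k(x_1,c^k)-G_k(x_0,c^k)$ is a linear form in $c^k$. If it vanishes almost surely, then $r_k(x_s)$ is constant in $s$. Otherwise $\{D_k>0\}$ and $\{D_k<0\}$ partition the space up to a null set, and each has probability at least $d$.

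Conditionally on either event, row $k$ is violated with probability at most $\eta$ at $x_0$ and at $x_1$. Apply Lemma 4.1 to the two conditional laws and average. This shows that $r_k(x_s)$ satisfies (5), with the same $s'$ for all $k$. So $r(x_s)$ is dominated by a convex combination of two points of $\mathcal R$, which proves (7).

Part a) follows because $\Psi$ is positively homogeneous.

For b), let $R(x_1)\le\epsilon-3\epsilon^2/d$ and put $a=(1-2\eta)\epsilon$. Since $1-e^{-a}\ge a-a^2/2\ge\epsilon-3\epsilon^2/d$, we have

$$
\sum_kr_k(x_1)\le-\log(1-R(x_1))\le(1-2\eta)\epsilon .
$$

The set $\mathcal R$ contains every nonnegative vector with sum at most $\epsilon$. Hence $r(x_1)\in(1-2\eta)\mathcal R$, and (7) applies. □

### 4.3 General dependence

The copula of the row values usually changes with $x$, as [14] emphasizes. The next theorem makes no assumption on this copula beyond joint $(-1)$-concavity and positive depth of the coefficients.

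**Theorem 4.2.** *For all $K\ge1$ and $d>0$ there is a constant $M=M(K,d)$ with the following property. Let the maps $g^k$ be affine and let the $\beta_k$ be positive constants. Suppose that $\xi=(c^1,\dots,c^K)$ is $(-1)$-concave with depth at least $d$, and that $\eta=M\epsilon^{1/K}<1/2$. Then for all $x_0,x_1\in\mathcal F(\epsilon)$,*

$$
R(x_s)\le(1-s)R(x_0)+sR(x_1)+\frac\eta{1-\eta}\,s(1-s)\big(R(x_0)+R(x_1)\big). \tag{8}
$$

*In particular, the joint chance constraint is $(\epsilon-2M\epsilon^{1+1/K})$-convex.*

The constant does not depend on the number of decision variables or random coefficients. The proof needs the fact that a rare half-space stays rare inside a cone with few facets, however narrow the cone is.

**Lemma 4.2.** *Let $\xi$ be $(-1)$-concave with depth at least $d>0$. Let $C$ be defined by at most $K$ homogeneous linear inequalities, strict or not, and let $H$ be an open half-space. Then*

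$$
\mathbb P(\xi\in H\cap C)\le M(K,d)\,\mathbb P(\xi\in H)^{1/K}\,\mathbb P(\xi\in C).
$$

*Proof. Reduction to a rounded body.* Only $K+1$ linear forms of $\xi$ are involved, so we may replace $\xi$ by its image under them. By the depth condition, the affine hull of the support is a linear subspace. Lemma 2.1 a) then replaces $\xi$ by the uniform law on a convex body $B\subset\mathbb R^m$, with $m\le K+2$. We keep the names $C$ and $H$ for the homogenized sets.

The forms defining $C$ vanish on the axis $\ell=\mathbb R\times\{0\}$. Every closed half-space whose boundary contains $\ell$ holds at least a fraction $d$ of $B$.

Let $\mathbb B$ be the Euclidean unit ball. By John's theorem, after a linear change of coordinates we have $z+\mathbb B\subset B\subset z+m\mathbb B$ for some $z$. Put $\sigma=d/(2m)$. The line $\ell$ meets $z+(1-\sigma)(B-z)$. Otherwise, separation would give a half-space as above holding a fraction at most $1-(1-\sigma)^m<d$. A point $o$ of the intersection satisfies $o+\sigma\mathbb B\subset B\subset o+2m\mathbb B$.

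Move $o$ to the origin, rescale and rotate. We obtain

$$
\tau\mathbb B\subset B\subset\mathbb B,\qquad C=C'\times\mathbb R^{m-j},\qquad H=\{y:\langle v,y\rangle>t\},
$$

where $\tau=d/(4m^2)$, $|v|=1$, $j\le K$, and $C'\subset\mathbb R^j$ is a cone. The claim is trivial if $j=0$. It is also trivial if $t<\tau/2$, because then the probability of $H$ is bounded below in terms of $K$ and $d$. So assume that $j\ge1$ and $t\ge\tau/2$.

*Estimate on one slice.* For a unit vector $\theta\in\mathbb R^j$, consider the slice

$$
P_\theta=\{(\rho\theta,u):\rho>0,\ u\in\mathbb R^{m-j}\}
$$

with the measure $\nu_\theta=\rho^{j-1}d\rho\,du$. Lebesgue measure is the integral of the measures $\nu_\theta$ over $\theta$. Each $\nu_\theta$ is homogeneous of degree $m$. Put $\omega=\nu_\theta(\mathbb B)$ and $q=\nu_\theta(B\cap H)/\omega$. Then $q\le1$ and $\nu_\theta(B)\ge\tau^m\omega$.

Suppose that $q>0$, and let $\lambda=q/(2m)$. Integration along rays from the origin gives

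$$
\nu_\theta\Big(\mathbb B\cap\Big\{t<\langle v,y\rangle\le\frac t{1-\lambda}\Big\}\Big)\le\big(1-(1-\lambda)^m\big)\omega\le\frac{q\omega}2 .
$$

So the set $A=B\cap P_\theta\cap\{\langle v,y\rangle>t/(1-\lambda)\}$ has $\nu_\theta(A)\ge q\omega/2$. Since $\rho\le1$ on $B$, its $(m-j+1)$-dimensional volume is also at least $q\omega/2$.

Let $U$ be the centred ball of radius $\tau/2$ in the $(j-1)$-dimensional orthogonal complement of $P_\theta$. The set $(1-\lambda/2)A+(\lambda/2)U$ lies in $B$ by convexity. It also lies in $H$, because

$$
t\,\frac{1-\lambda/2}{1-\lambda}-\frac{\lambda\tau}4\ge t .
$$

Its volume is at least a constant times $q\lambda^{j-1}$, hence at least a constant times $q^j$. These constants depend only on $K$ and $d$. It follows that $q\le M'\,\mathbb P(\xi\in H)^{1/K}$ for some $M'=M'(K,d)$. Therefore

$$
\nu_\theta(B\cap H)\le\tau^{-m}M'\,\mathbb P(\xi\in H)^{1/K}\,\nu_\theta(B).
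$$

Integrating over the unit vectors $\theta\in C'$ completes the proof. □

*Proof of Theorem 4.2.* Divide row $k$ by $\beta_k$, so that all right-hand sides equal 1. Fix $s$. Let $C_k$ be the event that $k$ is the smallest index maximizing $G_k(x_s,c^k)$. Split $C_k$ into two cells, according to whether $G_k(x_1,c^k)-G_k(x_0,c^k)$ is positive or not.

The right-hand sides cancel in all these comparisons. Each cell is therefore defined by $K$ homogeneous linear inequalities in $\xi$. By Lemma 4.2, conditionally on a cell of positive probability, row $k$ is violated with probability at most $\eta$ at $x_0$ and at $x_1$.

The conditional law on each such cell is $(-1)$-concave, so Lemma 4.1 applies to row $k$ there. Multiply (4) by the probability of the cell and sum over the cells. The left-hand sides add up to

$$
\sum_k\mathbb P\big(C_k\cap\{G_k(x_s,c^k)>0\}\big)=R(x_s).
$$

The corresponding sums at $x_0$ and $x_1$ are at most $R(x_0)$ and $R(x_1)$. This proves (8). The rearrangement used for (5) then gives $R(x_s)\le\epsilon$ whenever $R(x_0)\le\epsilon$ and $R(x_1)\le(1-2\eta)\epsilon$. □

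### 4.4 Case study: the cost of dependence

**Proposition 4.1.** *For every $K\ge1$ and all sufficiently small $\epsilon$, there is an instance with $K$ centred, jointly log-concave rows, affine maps $g^k$ and $\beta_k=1$, in which*

$$
R(x_0)=0,\qquad R(x_1)=\epsilon,\qquad R(x_{1/2})\ge\tfrac12\epsilon+\tfrac14\epsilon^{1+1/K}.
$$

*For $K\ge2$ there is also such an instance with*

$$
R(x_0)=R(x_1)=\epsilon,\qquad R(x_{1/2})\ge\epsilon+\tfrac14\epsilon^{1+1/(K-1)}.
$$

*Proof.* Let every row be the same vector $c$, uniform on a $J$-dimensional simplex with centroid at the origin. Let $b_0,\dots,b_J$ be its barycentric coordinates, and put $\sigma=b_1+\dots+b_J$. Any affine function of $c$ that equals $-1$ at the origin has the form $\langle c,g\rangle-1$. We prescribe such functions at $x_0=0$ and $x_1=1$ and interpolate linearly.

Write $\epsilon=h^J$ with $h<1/2$, and put $\theta=J-(J+1)h>0$. For $k=1,\dots,J$ let

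$$
G_k(x_0,c)=-(J+1)b_k,\qquad G_k(x_1,c)=(J+1)(h-\sigma)/\theta .
$$

The risk is 0 at $x_0$, and it is $\mathbb P(\sigma<h)=h^J$ at $x_1$. At the midpoint, some row is violated exactly when $\sigma+\theta\min_{k\ge1}b_k<h$.

On the region where $b_k$ is this minimum, use the coordinates $b_k$ and $b_i-b_k$ for $i\ne0,k$. The coefficient of $b_k$ in $\sigma$ is $J$, and the extra term raises it to $J+\theta$. Hence

$$
R(x_{1/2})=\frac J{J+\theta}\,h^J\ge\frac\epsilon{2-h}\ge\frac\epsilon2+\frac{\epsilon h}4 .
$$

Taking $J=K$ proves the first statement.

For the second, take $J=K-1$ and add the row $\lambda(1-(J+1)b_0)-1$, where $\lambda\ge1$ is affine in $x$. Its risk is

$$
1-\Big(1-\frac{1-1/\lambda}{J+1}\Big)^J ,
$$

which is concave in $\lambda$. Set $\lambda=1$ at $x_1$, and choose $\lambda$ at $x_0$ so that this risk equals $\epsilon$. At the midpoint it is then at least $\epsilon/2$.

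The new row is violated only when $b_0<1/(J+1)$. The other rows are violated only when $b_0>1-h$. These events are disjoint, so the risks add. □

Thus the exponent $1/K$ in (8) is optimal. For $K\ge3$, the second-order bound of Theorem 4.1 does not extend to general dependence.

## 5 Conclusion

For an individual chance constraint satisfying Assumption 2.1, every local minimizer at risk level $\epsilon$ is at least as good as the global optimum at level $\epsilon-\epsilon^2$. This level is exact, and the concavity index $-1$ cannot be lowered. For joint linear constraints with constant positive right-hand sides and positive depth, the loss remains of second order under independence and under the mixture models (6). Under general dependence its order is governed by the number of rows.

Two quantitative questions remain open here. For the convex hull of an individual constraint, the best coefficient of $\epsilon^2$ lies between $1/2$ and $1$. For $K\ge2$ generally dependent rows, the best exponent of the loss in Definition 2.2 lies between $1+1/K$ and $1+1/(K-1)$. We also make no claim for generalized hyperbolic laws that fail Assumption 2.1 b).
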